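\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathcal T}
\allowdisplaybreaks
\title{Period Two or Chaos: How the Method of Successive Approximations Diverges for Parabolic Control Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent\textbf{Abstract} We study the long-time behaviour of the Method of Successive Approximations (MSA) when it fails to converge, for linear parabolic equations with a Tikhonov term and box constraints. If the state cost is quadratic, the iterates are asymptotically of period at most two, for the basic method and for every penalty in the augmented method. Our main result is that no other convex $C^2$ terminal cost has this property for all data. For each nonquadratic one and all sufficiently small Tikhonov parameters, there are bounds, depending on space and time, for which the basic MSA has cycles of every even period and topological entropy above a prescribed level. Other bounds give an attracting cycle of any prescribed even period. These problems are all strongly convex.

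\section{Introduction}
We consider the optimal control problem
\begin{equation}
\min_{u_a\le u\le u_b} J(u):=\int_Z F(z,y)\,dz+\int_\Omega L(x,y(x,T))\,dx+\frac\alpha2\int_Zu^2\,dz
\tag{P}\label{P}
\end{equation}
for the equation
\[
\frac{\partial y}{\partial t}+Ay=u\ \text{ in }\Omega_T,\qquad
\frac{\partial y}{\partial n_A}=u\ \text{ on }\Sigma_T,\qquad y(\cdot,0)=y_0 .
\]
Here $Z=\Omega_T\cup\Sigma_T$, so $u$ comprises a distributed and a boundary control. The hypotheses are given in Subsection 2.1.

The MSA of Krylov and Chernousko \cite{KC,CL} solves the state and adjoint equations and then replaces the control by the minimizer of the Hamiltonian. Convergence is known under contraction conditions \cite{MMH,SB}, and the method often diverges without them. Much work has therefore gone into restoring descent, by penalizing the update \cite{SS,LCTE,NW} or by restricting it to a subset \cite{W}. You and Zhang \cite{YZ} add a quadratic penalty to the Hamiltonians of a parabolic problem and obtain descent when the penalty factor $\rho$ is large. They also point to the need to understand the instability of the basic method.

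We ask what the iterates do when they do not converge. The answer depends on whether the state cost is quadratic.
\begin{itemize}
\item If $F$ and $L$ are quadratic in $y$, then $\sum_k\|u_{k+2}-u_k\|^2<\infty$ for all bounds, all initial controls and all $\alpha,\rho\ge0$ with $\alpha+\rho>0$ (Theorem \ref{two}). For terminal tracking of the heat equation by a distributed control with constant bounds, the basic MSA converges to a single cycle of period at most two, for all but countably many constant shifts of any initial control (Theorem \ref{single}).
\item If $F=0$ and $L$ is convex, $C^2$ and not quadratic in $y$, then for small $\alpha$ and suitable bounds the basic MSA is chaotic. For other bounds it has an attracting cycle of any given even period (Theorem \ref{chaos}). This holds on every connected Lipschitz domain, for bounded measurable coefficients, and however close $L$ is to a quadratic.
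\end{itemize}
Together these statements characterize the quadratic functions among convex terminal costs (Corollary \ref{iff}).

The Lyapunov functions in Section 3 are adapted from the period-two theorems for symmetric networks of Goles and Olivos \cite{GO}, Poljak and Turz\'ik \cite{PT}, and Marcus and Westervelt \cite{MW}. Theorem \ref{single} uses arguments from monotone dynamics \cite{H,PoT}. That theory gives generic convergence to cycles for smooth maps, but does not limit the period to two.

The converse in Section 4 is our main contribution. Complicated dynamics and stable long cycles are known in specially constructed competitive and monotone systems \cite{Sm,Ta}, and cycles are known for gradient descent with large steps on convex losses \cite{MOCD}. In our result the equation and the state cost are given, and only $\alpha$ and the bounds are chosen. We know of no earlier result of this kind for the MSA. The last step of the construction is an anti-integrable limit in the sense of Aubry and Abramovici \cite{AA}.

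Section 2 describes the problem and the method. Section 3 proves the period-two results. Section 4 constructs the chaotic iterations and proves the characterization. Section 5 treats the test problem of \cite{YZ}.

\medskip\noindent\textbf{Notation} We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(Z)$, where $dz$ is $dx\,dt$ on $\Omega_T$ and $ds\,dt$ on $\Sigma_T$. The inner product of $L^2(\Omega)$ is $(\cdot,\cdot)_\Omega$, and $X:=C(\overline\Omega)$. The projection onto $[a,b]$ is $\Pi_{[a,b]}$. ``Quadratic'' means polynomial of degree at most two, and the period of a cycle is its minimal period.

\section{Preliminary results}
\subsection{Problem setting}
Let $\Omega\subset\R^N$, $N\ge2$, be a bounded connected Lipschitz domain with boundary $\Gamma$. Put $\Omega_T=\Omega\times(0,T)$, $\Sigma_T=\Gamma\times(0,T)$ and
\[
Ay=-\sum_{i,j=1}^N\partial_{x_j}\big(a_{ij}(x)\partial_{x_i}y\big)+c(x)y .
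\]
The following assumption is always in force.

\begin{assumption}
The matrix $(a_{ij})$ is symmetric, bounded, measurable and uniformly elliptic, and $c,y_0\in L^\infty(\Omega)$. The bounds $u_a\le u_b$ lie in $L^\infty(Z)$, and $\alpha\ge0$. The function $F$ is measurable in $z$ and $C^2$ in $y$, with $F(\cdot,0)$, $F_y(\cdot,0)$ and $F_{yy}$ bounded. The functions $L,L_y,L_{yy}$ are continuous on $\overline\Omega\times\R$.
\end{assumption}

We speak of \emph{distributed control} if $u_a=u_b=0$ on $\Sigma_T$, and of \emph{boundary control} if $u_a=u_b=0$ in $\Omega_T$.

We use the following standard facts about the Neumann semigroup; see \cite{O,Ni,AEG}. The semigroup $e^{-\tau A}$ is strongly continuous on $X$. Its kernel $k_\tau(x,x')$ is symmetric, continuous and strictly positive on $(0,\infty)\times\overline\Omega\times\overline\Omega$, and
\begin{equation}\label{gauss}
k_\tau(x,x')\le C\tau^{-N/2}e^{-|x-x'|^2/(C\tau)},\qquad 0<\tau\le T.
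\end{equation}
For $z=(x',t)\in\overline\Omega\times(0,T)$ let $G_z:=k_{T-t}(\cdot,x')$. The map $z\mapsto G_z\in X$ is continuous, and
\begin{equation}\label{dirac}
(G_{(x,t)},\varphi)_\Omega\to\varphi(x)\quad\text{as }t\to T,\qquad \varphi\in X,\ x\in\overline\Omega .
\end{equation}
The terminal state is
\[
y(\cdot,T)=\eta^\circ+Su,\qquad \eta^\circ:=e^{-TA}y_0,\qquad Su:=\int_Zu(z)G_z\,dz .
\]
By \eqref{gauss}, the times $t>T-\varepsilon$ contribute at most $C\sqrt\varepsilon\,\|u\|_\infty$ to $\|Su\|_X$. Hence $S:L^\infty(Z)\to X$ is compact. In the same way, $S:L^r(\Omega_T)\to X$ is compact for $r>N/2+1$.

\subsection{Pontryagin's principle and the MSA}
The adjoint state $p=p(u)$ solves
\[
-\frac{\partial p}{\partial t}+Ap=F_y(z,y)\ \text{ in }\Omega_T,\qquad
\frac{\partial p}{\partial n_A}=F_y(z,y)\ \text{ on }\Sigma_T,
\]
with $p(\cdot,T)=L_y(\cdot,y(\cdot,T))$. Up to terms without $u$, the Hamiltonian is $\frac\alpha2u^2+pu$. The augmented MSA of \cite{YZ} minimizes it after adding $\rho(u-u_k)^2$. Starting from $u_0\in L^\infty(Z)$, this gives
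\begin{equation}\label{msa}
u_{k+1}=\Pi_{[u_a,u_b]}\Big(\frac{2\rho u_k-p_k}{\alpha+2\rho}\Big),\qquad p_k:=p(u_k).
\end{equation}
We assume $\rho\ge0$ and $\alpha+\rho>0$. The basic MSA is the case $\rho=0$. Several results concern the following situation.

\begin{assumption}\label{term}
$F=0$, $L_{yy}\ge0$, $\alpha>0$ and $\rho=0$.
\end{assumption}

Under Assumption \ref{term}, $J$ is strongly convex, and its minimizer is the only fixed point of \eqref{msa}. The terminal states $\eta_k:=\eta^\circ+Su_k$ satisfy $p_k(z)=P_z(\eta_k)$ and $\eta_{k+1}=\T\eta_k$, where
\begin{equation}\label{T}
\begin{aligned}
P_z(\eta)&:=(G_z,L_y(\cdot,\eta))_\Omega,\\
\T\eta&:=\eta^\circ+\int_Z\Pi_{[u_a(z),u_b(z)]}\big(-P_z(\eta)/\alpha\big)G_z\,dz .
\end{aligned}
\end{equation}
The map $\T:X\to X$ is continuous and order reversing, and its range is relatively compact. Since $u_k$ determines $\eta_k$ and $\eta_k$ determines $u_{k+1}$, cycles of $\T$ correspond to cycles of controls with the same period. By the \emph{entropy} of the MSA we mean the topological entropy of $\T$ on $\overline{\T(X)}$.

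\section{Divergence with period two}
Write $J(u)=\Phi(u)+\frac\alpha2\|u\|^2$, so that $p(u)$ is the gradient of $\Phi$.

\subsection{Two-step Lyapunov functions}
For small $\rho$ the cost need not decrease. We replace it by a function of two consecutive controls.

\begin{theorem}\label{two}
Let $F$ and $L$ be quadratic in $y$. Then every sequence \eqref{msa} satisfies
\begin{equation}\label{sum}
\sum_k\|u_{k+2}-u_k\|^2<\infty .
\end{equation}
If a subsequence of $(u_k,u_{k+1})$ converges weakly to $(u,v)$, then \eqref{msa} maps $u$ to $v$ and $v$ to $u$. If $\alpha>0$, that subsequence converges strongly.
\end{theorem}

\begin{proof}
We have $p(u)=Ku+b$, where $K$ is the Hessian of $\Phi$. It is self-adjoint and compact on $L^2(Z)$. For admissible $u,v$ put
\begin{align*}
W(u,v)&:=\frac\alpha2\big(\|u\|^2+\|v\|^2\big)+\rho\|u-v\|^2,\\
\mathcal E(u,v)&:=W(u,v)+(Ku,v)+(b,u+v),
\end{align*}
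and let $W=\mathcal E=+\infty$ otherwise. The function $\mathcal E$ is symmetric and bounded below. The control $u_{k+1}$ minimizes $\mathcal E(u_k,\cdot)$, which is strongly convex with modulus $\alpha+2\rho$. Comparison with $u_{k-1}$ gives, for $k\ge2$,
\[
\mathcal E(u_k,u_{k+1})+\frac{\alpha+2\rho}2\|u_{k+1}-u_{k-1}\|^2\le\mathcal E(u_k,u_{k-1})=\mathcal E(u_{k-1},u_k).
\]
Summation proves \eqref{sum}.

The optimality conditions for $u_k$ and $u_{k+1}$ can be written together as
\[
\big(-p_{k-1}+2\rho(u_{k-1}-u_{k+1}),\,-p_k\big)\in\partial W(u_k,u_{k+1}).
\]
By \eqref{sum} and compactness of $K$, the left side converges strongly to $(-p(v),-p(u))$ along the subsequence. As $W$ is convex and lower semicontinuous, this limit belongs to $\partial W(u,v)$. That inclusion says that $u$ and $v$ are updates of each other. If $\alpha>0$, then $\partial W$ is strongly monotone, which gives strong convergence.
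\end{proof}

A dual argument allows nonquadratic costs when there are no bounds.

\begin{proposition}\label{dual}
Let $\alpha>0$ and $\rho=0$. Let $F,L$ be convex in $y$, with bounded first and second derivatives in $y$. In place of the bounds, let the control be unconstrained on a measurable set $Z_0\subset Z$ and zero elsewhere. Then \eqref{sum} holds.
\end{proposition}

\begin{proof}
On $L^2(Z_0)$ the functional $\Phi$ is convex, and its gradient is bounded and Lipschitz with some constant $C$. Since $\alpha u_{k+1}=-\nabla\Phi(u_k)$, the iterates are bounded. So are the numbers $e_k:=\Phi(u_k)+\Phi(u_{k+1})+\alpha(u_k,u_{k+1})$. Finally,
\begin{align*}
e_{k+1}-e_k&=\Phi(u_{k+2})-\Phi(u_k)-(\nabla\Phi(u_k),u_{k+2}-u_k)\\
&\ge\frac1{2C}\|\nabla\Phi(u_{k+2})-\nabla\Phi(u_k)\|^2=\frac{\alpha^2}{2C}\|u_{k+3}-u_{k+1}\|^2.\qedhere
\end{align*}
\end{proof}

\subsection{Convergence to a single cycle}
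Estimate \eqref{sum} still allows a slow drift along a continuum of cycles. For the usual tracking problem, such a drift is at most exceptional.

\begin{theorem}\label{single}
Let Assumption \ref{term} hold, with $A=-\Delta+c$ for a constant $c$ and $L=\frac12(y-y_d(x))^2$, $y_d\in X$. Consider distributed control with constant bounds $u_a<u_b$, and fix $u^*\in L^\infty(\Omega_T)$. For all but countably many $s\in\R$, the sequences $u_{2k}$ and $u_{2k+1}$ generated from $u_0=u^*+s$ converge uniformly.
\end{theorem}

\begin{proof}
Put $R=\T^2$, and write $\xi\ll\xi'$ if $\xi'-\xi>0$ on $\overline\Omega$. Since $G_z\gg0$, the relation $\xi\le\xi'$ implies $\T\xi'=\T\xi$ or $\T\xi'\ll\T\xi$. In particular, distinct ordered fixed points of $R$ are related by $\ll$.

Let $\eta^s_k$ be the terminal states, and let $\omega(s)$ be the set of cluster points of $\eta^s_{2k}$ in $X$. By \eqref{sum} and the bounds, $\eta^s_{k+2}-\eta^s_k\to0$ in $X$. So $\omega(s)$ is a compact connected set of fixed points of $R$. If it is a point, the assertion holds for $s$. Let $\Theta$ be the set of all other $s$, and fix $s\in\Theta$.

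\emph{Step 1: order and saturation.} No two terms of $(\eta^s_{2k})$ are ordered. Otherwise a subsequence along an arithmetic progression would be monotone, hence convergent, and $\omega(s)$ would be finite. It follows that no two distinct points of $\omega(s)$ are ordered.

Call $\eta$ saturated if the control in \eqref{T} is identically $u_a$ or identically $u_b$. Then $\T\eta$ is comparable with every element of $\T(X)$. Hence no $\eta^s_k$, and no point of $\omega(s)\cup\T\omega(s)$, is saturated.

If $\eta$ is not saturated, the open set
\[
O(\eta):=\{z\in\Omega_T:\ u_a<-P_z(\eta)/\alpha<u_b\}
\]
is nonempty, because $\Omega_T$ is connected. So $\T$ strictly reverses every relation $\ll$ involving $\eta$. Therefore
\begin{equation}\label{strict}
\eta^s_{2k}\ll\eta^{s'}_{2k}\qquad\text{for all }k\text{ and all }s'>s .
\end{equation}

\emph{Step 2: instability of $\omega(s)$.} We have
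\[
\T\xi-\T\xi'=-\frac1\alpha\int_{\Omega_T}\chi(z)\,(G_z,\xi-\xi')_\Omega\,G_z\,dz,
\]
where $\chi\in[0,1]$ is the difference quotient of the projection. Where its two arguments coincide we take $\chi=1_{O(\xi)}$. The function $z\mapsto P_z(\eta)$ is real analytic in $\Omega_T$. For unsaturated $\eta$ it therefore takes the values $-\alpha u_a$ and $-\alpha u_b$ only on a null set. Hence $\chi\to1_{O(\eta)}$ in every $L^r$, $r<\infty$, as $\xi,\xi'\to\eta$.

Consequently $R\xi-R\xi'=C(\xi,\xi')(\xi-\xi')$ with positive linear operators $C(\xi,\xi')$ on $X$. As $\xi,\xi'\to a\in\omega(s)$, they converge in norm to a compact operator $C_a$, and $C_a\varphi\gg0$ whenever $0\ne\varphi\ge0$.

Take $a_n\in\omega(s)\setminus\{a\}$ with $a_n\to a$. By compactness of $C_a$, a subsequence of $(a_n-a)/\|a_n-a\|_X$ converges to some $\varphi=C_a\varphi\ne0$. Each $a_n-a$ changes sign, so $\varphi$ has a zero. By the positivity of $C_a$, it must then change sign. Thus $\psi:=C_a|\varphi|\gg|\varphi|$, and $C_a\psi\gg\psi\gg0$. It follows that $C_a^n1\ge3$ for some $n=n(a)$. For all $\xi\le\xi'$ near $a$ we obtain
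\[
\min(R^n\xi'-R^n\xi)\ge2\min(\xi'-\xi).
\]
Cover $\omega(s)$ by finitely many such neighbourhoods. If $\eta^{s'}_{2k}-\eta^s_{2k}$ tended to zero for some $s'>s$, this inequality could be applied indefinitely to its minimum, which is positive by \eqref{strict}. So the difference does not tend to zero.

\emph{Step 3: counting.} Let $s<s'$ both lie in $\Theta$. By Step 2, $(\eta^s_{2k},\eta^{s'}_{2k})$ has a cluster point $(a,b)$ with $a\ll b$. Then $\eta^s_{2k}\le b$ for one $k$, hence for all later $k$. Thus $\omega(s)\le b$, and likewise $a\le\omega(s')$.

A cluster point $(a',a')$ would satisfy $a\le a'\le b$. Step 1 would then give $a=a'=b$, which is false. So every cluster point is strictly ordered, and the preceding argument gives $\omega(s)\le\omega(s')$ elementwise.

For each $s\in\Theta$ choose $a\ne a'$ in $\omega(s)$. The nonempty intervals $\big(\int_\Omega\min(a,a'),\int_\Omega\max(a,a')\big)$ are pairwise disjoint, so $\Theta$ is countable.
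\end{proof}

\section{Chaotic divergence}
Assumption \ref{term} holds throughout this section. We put $Y=\overline\Omega$ for distributed control and $Y=\Gamma$ for boundary control. All bounds constructed below are of the chosen type. Let
\[
\mathcal G:=\operatorname{span}\{G_z:\ z\in Y\times(0,T)\}.
\]

\subsection{Reduction to point actuators}
A \emph{staircase} is a bounded, continuous, nondecreasing function on $\R$ with finitely many affine pieces. Given finitely many points $z_j\in Y\times(0,T)$, possibly repeated, and staircases $\sigma_j$, define
\begin{equation}\label{ideal}
\T_0\eta:=\eta^\circ+\sum_j\sigma_j\big(-P_{z_j}(\eta)\big)G_{z_j}.
\end{equation}

\begin{lemma}\label{real}
For each small $\alpha$ there are bounds taking finitely many values such that the corresponding maps $\T_\alpha$ in \eqref{T} converge to $\T_0$ as $\alpha\to0$, uniformly on bounded subsets of $X$.

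If every $\sigma_j$ is constant near $-P_{z_j}(\eta^*)$, then for small $\alpha$ the control in \eqref{T} is the same for all $\eta$ in a ball around $\eta^*$, whose radius does not depend on $\alpha$.
\end{lemma}

\begin{proof}
Write $\sigma_j=\sum_lm_{jl}\Pi_{I_{jl}}$ with $m_{jl}>0$. Here the $I_{jl}$ are the compact pieces on which $\sigma_j$ has positive slope, together with a one-point interval that supplies the additive constant. Choose pairwise disjoint sets $B_{jl}$ of measure $\alpha m_{jl}$, in $\Omega_T$ or in $\Sigma_T$ respectively, that shrink to $z_j$ as $\alpha\to0$. Set $[u_a,u_b]=\alpha^{-1}I_{jl}$ on $B_{jl}$ and $u_a=u_b=0$ elsewhere. Then
\[
\T_\alpha\eta=\eta^\circ+\sum_{j,l}\frac{m_{jl}}{|B_{jl}|}\int_{B_{jl}}\Pi_{I_{jl}}\big(-P_z(\eta)\big)G_z\,dz .
\]
Continuity of $z\mapsto G_z$ gives the convergence.

Under the additional hypothesis, $-P_{z_j}(\eta^*)$ has positive distance from each nondegenerate $I_{jl}$. So $-P_z(\eta)$ stays on the same side of that interval for $z$ near $z_j$ and $\eta$ near $\eta^*$.
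\end{proof}

\subsection{A singular two-cycle}
The next lemma is the only place where the nonquadratic character of $L$ is used. We abbreviate $G_j:=G_{z_j}$.

\begin{lemma}\label{key}
Suppose that $L(x_0,\cdot)$ is not quadratic for some $x_0\in Y$. Then there are points $z_0,\dots,z_6\in Y\times(0,T)$, numbers $h_j>0$, and functions
\[
w_1\in\eta^\circ+\mathcal G,\qquad w_2=w_1+\sum_{j=0}^6h_jG_j
\]
with the following properties. Put $D_i:=L_{yy}(\cdot,w_i)$ and, for $3\le j\le6$,
\[
a_j:=\begin{pmatrix}(D_1G_1,G_j)_\Omega\\(D_1G_2,G_j)_\Omega\end{pmatrix},\qquad
b_j:=\begin{pmatrix}(D_2G_1,G_j)_\Omega\\(D_2G_2,G_j)_\Omega\end{pmatrix}.
\]
\begin{enumerate}
\item[(i)] $G_1,G_2$ are linearly independent, and $P_z(w_1)<P_z(w_2)$ for all $z$.
\item[(ii)] There are $d_3,\dots,d_6>0$ and $l\in\{3,\dots,6\}$ such that the matrix $M:=\sum_{j=3}^6d_jb_ja_j^\top$ is singular, while $M+tb_la_l^\top$ is invertible for every $t\ne0$.
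\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Step 1: $\mathcal G|_Y$ is dense in $C(Y)$.} Let a signed measure $\mu$ on $Y$ annihilate $\mathcal G$. For $0<\tau<T$,
\[
\int_\Omega\Big(\int_Yk_{\tau/2}(x,x')\,d\mu(x')\Big)^2dx=\int_Y\int_Yk_\tau\,d\mu\,d\mu=0 .
\]
Hence $\int_Ye^{-\tau A/2}\varphi\,d\mu=0$ for every $\varphi\in X$. Letting $\tau\to0$ gives $\mu=0$.

\emph{Step 2: curvatures that are not proportional.} The function $L_{yy}(x_0,\cdot)$ is continuous, nonnegative and nonconstant. So there are a bounded open interval $I$ and a connected neighbourhood $B$ of $x_0$ in $Y$ such that $L_{yy}>0$ on $B\times I$ and $L_{yy}(x_0,\cdot)$ is nonconstant on $I$. Since $N\ge2$, we can choose $x_1\in B\setminus\{x_0\}$. Let $\lambda_i:=\log L_{yy}(x_i,\cdot)$ on $I$, for $i=0,1$.

We claim that there are $z_0\in Y\times(0,T)$, $h_0>0$ and $q_0,q_1\in I$, with $q_i+h_0\|G_0\|_X\in I$, such that
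\begin{equation}\label{neq}
\lambda_0\big(q_0+h_0G_0(x_0)\big)-\lambda_0(q_0)\ne\lambda_1\big(q_1+h_0G_0(x_1)\big)-\lambda_1(q_1).
\end{equation}
Otherwise, varying $q_0$ and $q_1$ separately shows that small increments of $\lambda_i$ do not depend on the base point. Each $\lambda_i$ is then affine, with slope $\kappa_i$ say, and $\kappa_0\ne0$. Equality in \eqref{neq} gives $\kappa_0G_z(x_0)=\kappa_1G_z(x_1)$ for all $z\in Y\times(0,T)$. This contradicts Step 1.

Take a continuous function on $Y$ that equals $q_i$ at $x_i$ and has all its values between $q_0$ and $q_1$. Approximate it closely on $Y$ by some $w_1\in\eta^\circ+\mathcal G$. For now put $w_2=w_1+h_0G_0$. Then $w_1$ and $w_2$ map $B$ into $I$, and
\begin{equation}\label{ratio}
D_1,D_2>0\ \text{ on }B,\qquad\frac{D_1(x_0)}{D_1(x_1)}\ne\frac{D_2(x_0)}{D_2(x_1)} .
\end{equation}
Moreover, the continuous function $L_y(\cdot,w_2)-L_y(\cdot,w_1)$ is nonnegative, and it is positive at $x_0$. So $P_z(w_1)<P_z(w_2)$ for all $z$.

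\emph{Step 3: a reversal of order.} Fix any $z_3\in Y\times(0,T)$. Put $z_1=(x_0,T-\tau)$, $z_2=(x_1,T-\tau)$ and
\[
r_0(x):=\frac{G_1(x)}{G_2(x)},\qquad r_i(z):=\frac{(D_iG_1,G_z)_\Omega}{(D_iG_2,G_z)_\Omega},\quad i=1,2 .
\]
As $\tau\to0$, \eqref{dirac} gives
\[
r_i(z_3)\to\frac{D_i(x_0)G_3(x_0)}{D_i(x_1)G_3(x_1)} .
\]
By \eqref{ratio}, these two limits are positive and different. Also $k_\tau(x_0,x_1)\to0$ by \eqref{gauss}, whereas
\[
k_\tau(x,x)=\|k_{\tau/2}(x,\cdot)\|^2_{L^2(\Omega)}\ge|\Omega|^{-1}\big((e^{-\tau A/2}1)(x)\big)^2\to|\Omega|^{-1}.
\]
Thus $r_0(x_0)\to\infty$ and $r_0(x_1)\to0$. Fix $\tau$ so small that $r_1(z_3)$ and $r_2(z_3)$ are different and lie in $(r_0(x_1),r_0(x_0))$. In particular $G_1,G_2$ are linearly independent.

As $B$ is connected, there is $x_2\in B$ with $r_0(x_2)$ strictly between $r_1(z_3)$ and $r_2(z_3)$. For $x\in B$, both $r_1(x,t)$ and $r_2(x,t)$ tend to $r_0(x)$ as $t\to T$, by \eqref{dirac}. Put
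\[
z_4=(x_2,t),\qquad z_5=(x_0,t),\qquad z_6=(x_1,t).
\]
The number $\Delta_{jn}:=\det(a_j,a_n)\det(b_j,b_n)$ has the sign of
\[
\big(r_1(z_j)-r_1(z_n)\big)\big(r_2(z_j)-r_2(z_n)\big).
\]
For $t$ close to $T$ we therefore have
\begin{equation}\label{signs}
\Delta_{34}<0<\Delta_{56}.
\end{equation}
Now add $\sum_{j=1}^6h_jG_j$ to $w_2$, with $h_j>0$ so small that \eqref{signs} persists. This does not decrease $P_z(w_2)$, so (i) holds.

\emph{Step 4: the slopes.} By the Cauchy--Binet formula,
\[
\det\sum_jd_jb_ja_j^\top=\sum_{j<n}d_jd_n\Delta_{jn}.
\]
This polynomial is affine in each $d_j$, and by \eqref{signs} it takes both signs on $(0,\infty)^4$. Join a point where it is positive to one where it is negative by segments in $(0,\infty)^4$ parallel to the axes. At the first zero on this path, it is a nonconstant affine function of the variable $d_l$ that is being changed. This proves (ii).
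\end{proof}

For quadratic $L$ one has $a_j=b_j$. Every $\Delta_{jn}$ is then a square, and \eqref{signs} is impossible.

\subsection{Orbits with prescribed itineraries}
\begin{lemma}\label{shoe}
Let $E:\R^2\to X$ be linear and injective, and let $Q:X\to\R^2$ be Lipschitz. Suppose that $\Psi:=Q\circ E$ has distinct zeros $v^1,\dots,v^m$, near each of which it is affine and invertible. Then there are $\Lambda,\varepsilon>0$ and bounded closed sets $V_1,\dots,V_m\subset X$, at positive mutual distances, with the following property.

Let $R:\bigcup_nV_n\to X$ be continuous with relatively compact range, and let $\|R\xi-\Lambda EQ(\xi)\|_X\le\varepsilon$ on $\bigcup_nV_n$. For every $\nu\in\{1,\dots,m\}^{\mathbb Z}$ there are $\xi_k\in V_{\nu_k}$ with $\xi_{k+1}=R\xi_k$ for all $k\in\mathbb Z$. If $\nu$ is periodic, this orbit can be chosen with the same period.
\end{lemma}

\begin{proof}
For small $\kappa>0$ there are disjoint closed ellipses $C_n\ni v^n$, each mapped by $\Psi$ affinely and bijectively onto the closed disc of radius $\kappa$ about $0$. Choose $\Lambda$ with $|v|/\Lambda\le\kappa/2$ on $\bigcup_nC_n$. Let $B_\varepsilon$ be the closed ball of radius $\varepsilon$ about $0$ in $X$. Choose $\varepsilon$ so that $\varepsilon\operatorname{Lip}Q\le\kappa/2$ and the sets $V_n:=EC_n+B_\varepsilon$ are at positive mutual distances.

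For a sequence $(v_k,r_k)\in\prod_{k\in\mathbb Z}(C_{\nu_k}\times B_\varepsilon)$ put $\xi_k=Ev_k+r_k$. Define $v_k'\in C_{\nu_k}$ and $r'_{k+1}\in B_\varepsilon$ by
\[
\Psi(v_k')=\frac{v_{k+1}}\Lambda+\Psi(v_k)-Q(\xi_k),\qquad r'_{k+1}=R\xi_k-\Lambda EQ(\xi_k).
\]
The first right side has norm at most $\kappa$, so $v_k'$ is well defined. The resulting map is continuous in the product topology, and it sends a closed convex set into a compact subset of itself. By the Schauder--Tychonoff theorem it has a fixed point. There $v_{k+1}=\Lambda Q(\xi_k)$, and hence $R\xi_k=Ev_{k+1}+r_{k+1}=\xi_{k+1}$.

For periodic $\nu$, apply the same argument to sequences with that period.
\end{proof}

\subsection{Characterization of quadratic costs}
\begin{theorem}\label{chaos}
Let Assumption \ref{term} hold. Suppose that $L(x_0,\cdot)$ is not quadratic for some $x_0\in Y$, where $Y=\overline\Omega$ for distributed control and $Y=\Gamma$ for boundary control.
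\begin{enumerate}
\item[(a)] Let $m\ge2$. For every sufficiently small $\alpha>0$ there are bounds, taking finitely many values, for which the basic MSA has cycles of all even periods and entropy at least $\frac12\log m$.
\item[(b)] Let $n\ge1$. For every sufficiently small $\alpha>0$ there are bounds, taking finitely many values, for which the basic MSA has an attracting cycle of period $2n$. More precisely, an $L^\infty$-neighbourhood of the cycle is mapped onto the cycle in one step.
\end{enumerate}
\end{theorem}

\begin{proof}
We use the objects of Lemma \ref{key}.

\emph{Step 1: a planar map with $m$ zeros.} Let $0\ne e\in\ker M$. Since $M+b_la_l^\top$ is invertible, $a_l\cdot e\ne0$, and we normalize $a_l\cdot e=1$. Choose a continuous function $\theta$ on $\R$ with finitely many affine pieces and $|\theta'|\le d_l$. We require that it vanish at $1,\dots,m$ and be affine with nonzero slope near these points. The functions
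\[
\varphi_l(s):=d_ls-\theta(-s),\qquad\varphi_j(s):=d_js\quad(3\le j\le6,\ j\ne l)
\]
are nondecreasing. Put
\[
Ev:=v_1G_1+v_2G_2,\qquad Q(\xi):=-\sum_{j=3}^6\varphi_j\big(-(D_1G_j,\xi)_\Omega\big)\,b_j .
\]
Then $\Psi(v)=Q(Ev)=Mv+\theta(a_l\cdot v)b_l$. This map vanishes at $ie$ for $i=1,\dots,m$. Near $ie$ it is affine, with the invertible derivative $M+\theta'(i)b_la_l^\top$. Lemma \ref{shoe} provides $\Lambda,\varepsilon$ and $V_1,\dots,V_m$.

\emph{Step 2: placing this map near a two-cycle.} Put $\varphi_j=0$ for $j\le2$. Put $\psi_j(s)=\Lambda s$ for $j=1,2$, and $\psi_j=0$ for the other indices. The numbers $\pi^i_j:=-P_{z_j}(w_i)$ satisfy $\pi^2_j<\pi^1_j$. For small $\delta>0$ choose staircases $\sigma_0,\dots,\sigma_6$ with
\[
\sigma_j(\pi_j^2+\delta s)=\delta\psi_j(s),\qquad\sigma_j(\pi^1_j+\delta s)=h_j+\delta\varphi_j(s)\qquad(|s|\le\delta^{-1/2}).
\]
They exist because the two windows are disjoint, and the values prescribed on them are $O(\sqrt\delta)$ and $h_j+O(\sqrt\delta)$, with $h_j>0$. Define
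\[
\T_0\eta:=w_1+\sum_{j=0}^6\sigma_j\big(-P_{z_j}(\eta)\big)G_j .
\]
This map has the form \eqref{ideal}, since $w_1-\eta^\circ\in\mathcal G$ can be represented by constant staircases.

By continuity of $L_{yy}$,
\[
-P_{z_j}(w_i+\delta\xi)=\pi^i_j-\delta(D_iG_j,\xi)_\Omega+o(\delta)
\]
as $\delta\to0$, uniformly for $\xi$ in bounded subsets of $X$. In the same sense,
\begin{align}
\T_0(w_1+\delta\xi)&=w_2+\delta\sum_{j=3}^6\varphi_j\big(-(D_1G_j,\xi)_\Omega\big)G_j+o(\delta),\label{odd}\\
\T_0(w_2+\delta\xi)&=w_1-\delta\Lambda\sum_{i=1}^2(D_2G_i,\xi)_\Omega\,G_i+o(\delta).\notag
\end{align}
Composition gives
\[
\delta^{-1}\big(\T_0^2(w_1+\delta\xi)-w_1\big)=\Lambda EQ(\xi)+o(1).
\]
Fix $\delta$ so small that the error is at most $\varepsilon/2$ on $\bigcup_iV_i$. By \eqref{odd} we may also assume that $U:=w_1+\delta\bigcup_iV_i$ has positive distance from $\T_0(U)$.

\emph{Step 3: proof of (a).} Let $\T_\alpha$ be given by Lemma \ref{real}. Since $\T_0$ is bounded, and Lipschitz on bounded sets, $\T_\alpha^2\to\T_0^2$ uniformly on $U$. For small $\alpha$ we have $\T_\alpha(U)\cap U=\emptyset$, and Lemma \ref{shoe} applies to
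\[
R\xi:=\delta^{-1}\big(\T_\alpha^2(w_1+\delta\xi)-w_1\big).
\]
So for every $\nu\in\{1,\dots,m\}^{\mathbb Z}$ there is a full orbit of $\T_\alpha$ with
\[
\eta_{2k}\in w_1+\delta V_{\nu_k},\qquad\eta_{2k+1}\notin U .
\]
These orbits lie in the range of $\T_\alpha$. Orbits with different words $\nu_0\dots\nu_{k-1}$ are separated by a fixed distance during the first $2k$ steps. Hence the entropy is at least $\frac12\log m$. A sequence $\nu$ of period $n$ gives a cycle of period $2n$.

\emph{Step 4: proof of (b).} Take $m=2$. The argument of Step 3 also applies to $\T_0$, and gives a cycle $\eta_0,\dots,\eta_{2n-1}$ of $\T_0$ with period $2n$. Along it, each $\sigma_j$ is evaluated at finitely many arguments. Replace $\sigma_j$ by a staircase that has the same values there and is constant near each of these arguments. The cycle is unchanged.

Apply Lemma \ref{real} to the modified map. There are disjoint open balls around the $\eta_k$ on each of which, for small $\alpha$, the updated control and $\T_\alpha$ are constant. The value of $\T_\alpha$ on the ball around $\eta_k$ tends to $\eta_{k+1}$, so it lies in the next ball for small $\alpha$. These values form a cycle of period $2n$. Continuity of $S:L^\infty(Z)\to X$ gives the last assertion.
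\end{proof}

\begin{corollary}\label{iff}
Let Assumption \ref{term} hold, and fix $\Omega,A,T,y_0$ and $L$. For distributed control the following are equivalent.
\begin{enumerate}
\item[(i)] $L(x,\cdot)$ is quadratic for every $x$.
\item[(ii)] For all $\alpha>0$, all bounds and all initial controls, $\|u_{k+2}-u_k\|\to0$.
\item[(iii)] For all $\alpha>0$ and all bounds, every attracting cycle has period at most two.
\item[(iv)] For all $\alpha>0$ and all bounds, the entropy is zero.
\end{enumerate}
The same holds for boundary control if $L(x,y)=\ell(y-y_d(x))$, with $\ell\in C^2(\R)$ convex and $y_d\in X$.
\end{corollary}

\begin{proof}
Theorem \ref{two} shows that (i) implies (ii) and (iii). It also shows that every recurrent point of $\T$ is fixed by $\T^2$. By Poincar\'e recurrence and the variational principle for entropy, (iv) follows. If (i) fails, Theorem \ref{chaos} contradicts each of (ii), (iii) and (iv).
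\end{proof}

The bounds in Theorem \ref{chaos} depend on $\alpha$. They have size $O(1/\alpha)$ on a set of measure $O(\alpha)$ and vanish elsewhere. Proposition \ref{dual} shows that constraints cannot be dispensed with, for example when $\ell(y)=\sqrt{1+y^2}$. We do not know whether chaos occurs with constant bounds, and we do not claim that the chaotic set in (a) attracts nearby orbits.

\section{An example}
The test problem of \cite{YZ} has $\Omega=(0,1)^2$, $T=\alpha=1$, the equation $y_t-\Delta y=y+u$, and the cost $L=\frac12(y-y_d)^2$ with smooth $y_0$ and $y_d$. Its optimal control $\bar u$ is bounded. Add constant bounds with $u_a<\inf\bar u$ and $\sup\bar u<u_b$, which leave $\bar u$ optimal.

\begin{proposition}
For all but countably many constant initial controls, the basic MSA for this problem converges to a cycle of period exactly two.
\end{proposition}

\begin{proof}
By Theorem \ref{single}, it suffices to show that at most one constant leads to the fixed point $\bar\eta:=\eta^\circ+S\bar u$. Near $\bar\eta$ the bounds are inactive, so
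\[
\int_\Omega(\T\eta-\bar\eta)\,dx=-\frac{e^2-1}2\int_\Omega(\eta-\bar\eta)\,dx .
\]
The factor has modulus greater than one. An orbit converging to $\bar\eta$ must therefore have the same mean as $\bar\eta$ from some index on.

Such an orbit contains no saturated point, in the sense of the proof of Theorem \ref{single}. Indeed, the next iterate would be strictly ordered with $\bar\eta$. So would all later ones, since $\bar\eta$ is not saturated. Two such orbits starting from different constants would thus remain strictly ordered, although their means eventually agree. This is impossible.
\end{proof}

\end{document}
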